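# Asymptotically Sharp Rigidity Bounds for Formation Control of Braced Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract**—A planar formation is a braced polygon if its agents are the vertices of a simple polygon and every side is a controlled distance. This paper determines how large the minimum singular value of the normalized rigidity matrix of such a formation can be. For minimally rigid convex braced polygons with $N$ agents, the optimum is asymptotic to $c_*N^{-2/3}$, with an explicit constant $c_*\approx3.707$. The previously known upper bounds, $\sqrt2$ and $1$, do not depend on $N$. More generally, the optimum is found asymptotically for total curvature at most $K$ and at most $r$ redundant edges, whenever $K+r=o(N)$. For minimally braced regular polygons it is asymptotic to $2\pi/N$, and for triangulated strictly convex polygons it has order $1/N$. Consequently, on minimally rigid convex braced polygons, the outer loop of a distance-based backstepping controller needs a gain of order at least $N^{4/3}$ to keep a fixed local convergence rate under exact velocity tracking.

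**Index Terms**—Braced polygons, formation control, graph rigidity, performance limits, singular values.

## I. Introduction

In distance-based formation control, agents reach a shape by regulating the edge lengths of a rigid graph [1]. Their local convergence rate depends on the minimum singular value $\underline\sigma$ of the normalized rigidity matrix. Aryankia and Selmic [2] use this number in the gain condition of a neuro-adaptive backstepping controller. They prove that $\underline\sigma\le\sqrt2$ for every minimally rigid polygonal formation. Their example, a square with its four sides and one diagonal, has $\underline\sigma=\sqrt{2-\sqrt2}$. We ask how far their bound can be improved when, as in that example, the sides of the polygon are edges.

Stiffness eigenvalues such as $\underline\sigma^2$ were proposed as rigidity indices in [3] and optimized numerically in [4]. Jordán and Tanigawa [5] bounded $\underline\sigma^2$ by the algebraic connectivity of the graph. The closest result is due to Lew, Nevo, Peled and Raz [6, Theorem 1.7]: every minimally rigid planar framework with $N\ge4$ has $\underline\sigma\le1$, and this is sharp if the graph and the positions are unrestricted. Neither bound forces decay with $N$, since a polygon triangulated from one vertex has algebraic connectivity above one.

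Convex braced polygons have been studied for their infinitesimal and global rigidity [7], and triangulated formations for their global convergence properties [8]. We know of no earlier determination of the best $\underline\sigma$ for large braced polygons. The contributions are as follows.

(i) We bound $\underline\sigma$ in terms of $N$, the total curvature $K$ and the number $r$ of redundant edges. We construct braced polygons that attain the bound asymptotically whenever $K+r=o(N)$. In the convex, minimally rigid case the optimum is $(c_*+o(1))N^{-2/3}$.

(ii) We show that two familiar designs lose a further factor of order $N^{1/3}$. The best minimal bracing of a regular polygon gives $(2\pi+o(1))/N$. The best triangulated strictly convex polygon gives between $\pi/N$ and $2\sqrt6\,\pi/N$.

(iii) For minimally rigid targets, we deduce limits on the gain and on the delayed convergence rate of the ideal outer loop of [2]. We also bound from below the motion that any controller must produce.

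Several tools are borrowed. The upper bound uses Prüfer angles for Jacobi matrices [9]. Related extremal problems for Schrödinger operators on a loop, with curvature potentials or point interactions, appear in [10], [11]. Limits with widely separated vertices are used in [6]. The bound for triangulations uses expansive motions [12], [13].

## II. Preliminaries and Problem Formulation

### A. Preliminaries

Let $(G,p)$ be a framework with $N\ge4$ distinct points $p_i\in\mathbb R^2$, not all collinear. Its normalized rigidity matrix acts on $x\in\mathbb R^{2N}$ by
$$(\bar R_px)_{ij}=\frac{(p_i-p_j)^T(x_i-x_j)}{\|p_i-p_j\|},\qquad (i,j)\in E .$$
As in [2], every row has squared norm two. Let $\mathcal T$ be the three-dimensional space of trivial infinitesimal motions. We write
$$\underline\sigma=\min_{x\notin\mathcal T}\frac{\|\bar R_px\|}{\operatorname{dist}(x,\mathcal T)} .$$
This is the $(2N-3)$th largest singular value of $\bar R_p$. It is continuous in $p$, and positive exactly when the framework is infinitesimally rigid. We call an infinitesimally rigid framework with $2N-3$ edges *minimally rigid*.

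The framework is a *braced polygon* if $p_1,\dots,p_N$ form a simple closed polygon whose $N$ sides all belong to $E$. Straight angles are allowed, and the other edges may cross. Let $\theta_i\in[0,\pi)$ be the unsigned turning angle at $p_i$. The *total curvature* $\sum_i\theta_i$ is at least $2\pi$, with equality exactly for convex polygons.

Let $\phi_*\approx0.94775$ be the positive solution of $\sin2\phi=\phi$. It maximizes $\phi^2\cot\phi$ on $(0,\pi/2)$, so
$$\mu:=\max_{y>0}\frac{\arctan (y^2)}{y}=\frac{\phi_*}{\sqrt{\tan\phi_*}}\approx0.80336 .\tag{1}$$

**Theorem 1.** Consider an infinitesimally rigid braced polygon with total curvature at most $K$ and at most $2N-3+r$ edges, where $0\le r\le N-2$. Then
$$N\underline\sigma\le\pi(r+1)+\mu K\sqrt{4+2/\underline\sigma}.\tag{2}$$

*Proof:* The matrix $\bar R_p\bar R_p^T$ has at most $r$ eigenvalues below $\underline\sigma^2$. By interlacing, so does its principal submatrix $A$ indexed by the sides $(i,i+1)$, $1\le i\le N-1$. The matrix $A$ is tridiagonal, with $A_{ii}=2$ and $A_{i-1,i}=-\cos\theta_i$. Its order exceeds $r$ and its eigenvalues are at most four. Hence $\underline\sigma\le2$.

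Take $\kappa\in(0,\pi)$ with $2\sin(\kappa/2)<\underline\sigma$, and put $c_i=|\cos\theta_i|$. The pivots of $A-(2-2\cos\kappa)I$ are
$$d_1=2\cos\kappa,\qquad d_i=2\cos\kappa-c_i^2/d_{i-1}.$$
After excluding finitely many $\kappa$, none vanishes. By Sylvester's law of inertia, at most $r$ are negative.

The $\pi$-periodic function $\rho(\phi)=\sin(\phi+\kappa)/\sin\phi$ decreases from $+\infty$ to $-\infty$ on $[0,\pi]$ and vanishes at $\pi-\kappa$. It satisfies
$$2\cos\kappa-\frac1{\rho(\phi)}=\rho(\phi+\kappa),\qquad \cot\Big(\phi+\frac\kappa2\Big)=\frac{\rho(\phi)-1}{\rho(\phi)+1}\cot\frac\kappa2 .\tag{3}$$
Define $\phi_i\in(0,\pi)$ and $\psi_i\in[0,\pi]$ by $\rho(\phi_i)=d_i$ and $\rho(\psi_i)=d_{i-1}/c_i^2$, allowing infinite values. Then $\phi_1=\kappa$.

If $d_{i-1}<0$, then $\psi_i\ge\phi_{i-1}>\pi-\kappa$, and (3) gives
$$\phi_i=\psi_i+\kappa-\pi\ge\phi_{i-1}+\kappa-\pi .\tag{4}$$

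If $d=d_{i-1}>0$, then $\phi_i=\psi_i+\kappa$. Changing $\rho$ from $d$ to $d/c_i^2$ increases $(\rho-1)/(\rho+1)$ by
$$\frac{2d(1-c_i^2)}{(d+1)(d+c_i^2)}\le2\,\frac{1-c_i}{1+c_i}=2\tan^2t,\qquad t=\tfrac12\min\{\theta_i,\pi-\theta_i\}.$$
Put $y=\tan t\,\sqrt{\cot(\kappa/2)}$. Two angles in $(0,\pi)$ whose cotangents differ by at most $2y^2$ differ by at most $2\arctan(y^2)$. Thus (3) gives $\phi_{i-1}-\psi_i\le2\arctan(y^2)$.

Let $\bar y=\min\{y,2\}$. Since $\mu\ge\pi/4$, (1) gives $\arctan(y^2)\le\mu\bar y$. Moreover,
$$t^2\ge\sin^2t=\frac{y^2}{\cot(\kappa/2)+y^2}\ge\frac{\bar y^2}{\cot(\kappa/2)+4}.$$
Therefore, when $d_{i-1}>0$,
$$\phi_i\ge\phi_{i-1}+\kappa-\mu\theta_i\sqrt{4+\cot(\kappa/2)}.\tag{5}$$

Finally, $\phi_{N-1}+\kappa$ is less than $\pi$ if $d_{N-1}>0$, and less than $2\pi$ otherwise. Summing (4) and (5) yields
$$N\kappa\le\pi(r+1)+\mu K\sqrt{4+\cot(\kappa/2)} .$$
Use $\kappa\ge2\sin(\kappa/2)$ and $\cot(\kappa/2)\le1/\sin(\kappa/2)$, and let $2\sin(\kappa/2)$ increase to $\underline\sigma$. ∎

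Thus a minimally rigid braced polygon needs total curvature of order $N$ to keep $\underline\sigma$ bounded away from zero. The next example shows that such polygons exist.

**Example 1.** Let $p_N=0$ and $p_j=\delta^j\big(1,(-1)^j(1+\delta/j)\big)$ for $j<N$, with $\delta>0$ small. These points form a simple zigzag polygon. Join $p_N$ to all other vertices, which gives $2N-3$ edges.

After subtracting a trivial motion, assume $x_N=0$ and $x_1\parallel p_1$. Put $w_j=(1,(-1)^j)/\sqrt2$. As $\delta\to0$, the entries of $\bar R_px$ tend to $w_j^Tx_j$ and $w_j^Tx_j-w_j^Tx_{j+1}$. Since $w_j\perp w_{j+1}$, the limiting map is an orthogonal sum of blocks $\left(\begin{smallmatrix}1&0\\1&-1\end{smallmatrix}\right)$ and one block $(1)$. Hence $\liminf_{\delta\to0}\underline\sigma\ge(\sqrt5-1)/2$ for every $N$.

The constructions below use a discrete Wirtinger inequality with a boundary term.

**Lemma 1.** If $0<m\kappa<\pi$ and $t_0=0$, then
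$$\sum_{j=1}^m(t_j-t_{j-1})^2\ge4\sin^2\frac\kappa2\sum_{j=1}^{m-1}t_j^2+\sin\kappa\,\cot(m\kappa)\,t_m^2 .$$

*Proof:* Let $q_j=\sin((j-1)\kappa)/\sin(j\kappa)$, so $q_1=0$. For $2\le j\le m$ we have $q_j>0$ and
$$(t_j-t_{j-1})^2\ge(1-q_j)t_j^2+(1-1/q_j)t_{j-1}^2 .$$
Add these inequalities and the first term $t_1^2$. Then use $q_j+1/q_{j+1}=2\cos\kappa$ and $1-q_m=1-\cos\kappa+\sin\kappa\cot(m\kappa)$. ∎

### B. Problem Formulation

Let $p^*$ be the target, and let $\beta$ collect the distance errors $\|p_i-p_j\|-\|p_i^*-p_j^*\|$ on the edges. The controller of [2] drives the velocities towards
$$\nu=-k_v\bar R_p^T\beta+\mathbf 1_N\otimes w(t),$$
where $w$ is a common tracking term. Its neural network and state-delay compensation serve to make $\dot p-\nu$ small. If $\dot p=\nu$ exactly, what remains is the *ideal outer loop*
$$\dot\beta=-k_v\bar R_p\bar R_p^T\beta .\tag{6}$$
For a minimally rigid target, the slowest mode of its linearization decays at rate $k_v\underline\sigma^2$. We therefore study three suprema of $\underline\sigma$ over braced polygons with $N$ vertices:

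- $\sigma^*(N,K,r)$, for total curvature at most $K$, where $K\ge2\pi$, and at most $2N-3+r$ edges;
- $\sigma^*_{\rm reg}(N)$, for the regular polygon with $2N-3$ edges;
- $\sigma^*_{\rm tri}(N)$, for strictly convex polygons braced by $N-3$ noncrossing diagonals.

Define $\zeta=\zeta(N,K,r)$ as the unique positive solution of
$$N\zeta=\pi r+\mu K\sqrt{2/\zeta}.\tag{7}$$
It follows directly from (7) that $\zeta$ lies between the maximum and the sum of
$$\pi r/N\qquad\text{and}\qquad(\sqrt2\,\mu K/N)^{2/3}.\tag{8}$$

## III. Design of Faceted Polygonal Formations

The proof of Theorem 1 suggests concentrating the curvature in equal corners whose size attains the maximum in (1). We build such polygons and leave their corners unbraced.

Let $N\to\infty$ with $K+r=o(N)$. By (8), $\zeta\to0$ and $N\zeta\to\infty$. Fix $\varepsilon\in(0,1/10)$, on which implied constants may depend, and set
$$\kappa=(1-\varepsilon)\zeta,\qquad m=\Big\lfloor\frac{\phi_*}\kappa\Big\rfloor,\qquad m'=\Big\lceil\frac\pi\kappa\Big\rceil-1,$$
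$$k_0=\Big\lfloor\frac{2\pi}{\sqrt{2\kappa\tan\phi_*}}\Big\rfloor,\qquad\theta=\frac{2\pi}{k_0}.$$
In particular,
$$1-\cos\theta\sim\kappa\tan\phi_*,\qquad 2m/\theta\sim\kappa^{-1}\mu\sqrt{2/\kappa}.\tag{9}$$

### A. Placement of the Agents

We draw a chain of straight *facets* that turns by $\pm\theta$ at each of its $k$ *corners*. There are two layouts.

*Layout A, for $\zeta\le N^{-3/5}$.* Start with a regular $k_0$-gon inscribed in the unit circle. Replace two consecutive side vectors $a,b$ by $j$ repetitions of $a/j,b/j$. This staircase stays in the triangle spanned by those two sides. The closed chain is therefore simple, with $k=k_0+2(j-1)$ corners. Choose the largest $j\ge1$ for which $k\theta\le K$. Then $k\theta=(1-o(1))K$.

*Layout B, for $\zeta>N^{-3/5}$.* Let $k$ be the largest even integer with $k\theta\le K-2\pi$. From the origin, draw an open chain of total length $1/N$ whose $k+1$ facets have direction angles $0,\theta,0,\dots,0$. Close the polygon through two further agents, first $H_2=(1,1)$ and then $H_1=(0,1)$. It is simple and has total curvature $k\theta+2\pi\le K$. Here $k\theta=K-O(1)$ and $\kappa^{-3/2}=o(N)$.

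In both layouts, (7) and (9) give, for large $N$,
$$2km+rm'\ge\frac{(1-o(1))N}{1-\varepsilon}>N,\qquad k+r+1=O(N\kappa)=o(N).\tag{10}$$

Place an agent at each corner. Next place agents called *anchors* on the chain, $r$ more than there are facets. Each facet receives at least one, none lies at a corner, and in Layout B both ends of the chain are anchors. This is possible also for $k=0$, because (10) then forces $r\ge1$.

The anchors and corners cut the chain into $2k$ *arms*, each joining an anchor to a corner, and $r$ *spans*, each joining two anchors. Using *flat* agents, divide every arm into at most $m$ sides and every span into at most $m'$ sides. By (10), we can do so with exactly $N$ agents in total.

### B. Choice of the Edges

Some agents serve as *hubs*. In Layout A, fix an integer $h\ge\pi/\varepsilon$. The hubs are the anchors nearest to the vertices of a fixed regular $h$-gon on the unit circle. Join them according to a fixed triangulation of that $h$-gon. Link a flat agent at $z\in\mathbb C$ to the hub nearest to $-z$. Link a non-hub anchor at $z$ to the hubs nearest to $\mathrm iz$ and $-\mathrm iz$.

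In Layout B, the hubs are $H_1$ and $H_2$, which are adjacent. Link every flat agent to $H_1$ and every anchor to both hubs. Two of these links are sides of the polygon.

For large $N$, both layouts have the following properties. In Layout A they follow from the inscribed angle theorem, because the facets have length $o(1)$.

- **(P1)** The link of a flat agent makes an angle at most $\varepsilon$ with the normal to its facet.
- **(P2)** The lines of the two links of a non-hub anchor meet at an angle of at least $\pi/6$.

To count edges, start from the minimally rigid framework on the hubs. Add the other anchors, then the flat agents in order along each arm or span starting from an anchor, and then the corners. Each brings two edges, and one side of each span remains. There are therefore $2N-3+r$ edges.

## IV. Main Result

### A. Optimal Braced Polygons

**Theorem 2.** For $K\ge2\pi$ and $0\le r\le N-2$,
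$$\sigma^*(N,K,r)\le\zeta+\zeta^2+\pi/N.\tag{11}$$
If $N\to\infty$ and $K+r=o(N)$, then
$$\sigma^*(N,K,r)=(1+o(1))\,\zeta .$$
For $K=2\pi$, the same holds with the supremum restricted to strictly convex polygons. In particular,
$$\sigma^*(N,2\pi,0)=(c_*+o(1))N^{-2/3},\qquad c_*=2(\pi\mu)^{2/3}\approx3.707 .$$

*Proof:* If $\underline\sigma\ge\zeta$, then (2) and (7) give
$$N\underline\sigma\le\pi+\pi r+\mu K\sqrt{2/\zeta}\,\sqrt{1+2\zeta}\le\pi+N\zeta(1+\zeta).$$
This proves (11). Its right side is $(1+o(1))\zeta$ when $K+r=o(N)$.

For the lower bound, take the framework of Section III and any $x$ for which $b=\bar R_px$ has $\|b\|\le1$. We bound $\operatorname{dist}(x,\mathcal T)$, with all estimates uniform in $x$.

*Hubs.* In Layout A, the hub framework converges to a triangulated regular $h$-gon, which is infinitesimally rigid. After subtracting a trivial motion, $x$ is therefore $O(1)$ on the hubs. In Layout B, subtract a trivial motion so that $x_{H_1}=0$ and $x_{H_2}\perp(1,1)$. The edge $H_1H_2$ then gives $\|x_{H_2}\|\le\sqrt2$.

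Let $\eta$ be the maximum of $|u^Tx_H|$ over all links from a non-hub agent to a hub $H$, where $u$ is the unit direction of the link. In Layout A, $\eta=O(1)$ and $N\kappa^2\le N^{-1/5}$. In Layout B, $\eta=O(1/N)$. In both cases,
$$N\eta^2=o(\kappa^{-2}).\tag{12}$$

*Anchors.* The component of $x$ at a non-hub agent along its link $e$ is at most $|b_e|+\eta$ in absolute value. By (P2), (10) and (12),
$$S:=\sum_{\text{anchors }v}\|x_v\|^2=O(1+N\kappa\eta^2)=o(\kappa^{-1}).\tag{13}$$

*Arms and spans.* Orient each arm or span away from an anchor, and let $t$ record the components of $x$ along it. The increments of $t$ are the entries of $b$ on the corresponding sides. Define the seminorm
$$|t|_*^2=\sum_{\text{flat }v}t_v^2+\frac1{1-\cos\theta}\sum_{\text{arms}}t_{\rm end}^2,$$
where $t_{\rm end}$ is the value at the corner of the arm.

Write $t=t^0+t^1$, where $t^0$ agrees with $t$ at the anchors, is constant on each arm, and is affine in the vertex index on each span. An anchor belongs to at most two such pieces, and $m\le m'$. Hence (9) and (13) give
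$$|t^0|_*^2\le2\Big(m'+\frac1{1-\cos\theta}\Big)S=o(\kappa^{-2}).$$

The function $t^1$ vanishes at the anchors. On an arm, its increments are those of $t$. On a span, they are those of $t$ minus their mean. Their squares therefore sum to at most one. Apply Lemma 1 to each piece, using $m\kappa\le\phi_*$ and $m'\kappa<\pi$. Together with (9), this gives
$$1\ge\min\Big\{4\sin^2\frac\kappa2,\ (1-\cos\theta)\sin\kappa\cot\phi_*\Big\}|t^1|_*^2=(1+o(1))\kappa^2|t^1|_*^2 .$$
Thus $|t|_*\le(1+o(1))/\kappa$.

*The full displacement.* At a corner $v$, the two arm directions have inner product $-\cos\theta$. So $(1-\cos\theta)\|x_v\|^2$ is at most the sum of the two values $t_{\rm end}^2$. At a flat agent $v$ with link $e$, (P1) gives
$$\|x_v\|\le(|t_v|+|b_e|+\eta)/\cos\varepsilon .$$
By the triangle inequality, (12) and (13),
$$\|x\|\le\frac{|t|_*+1+\eta\sqrt N}{\cos\varepsilon}+\sqrt S+O(1)\le\frac{1+o(1)}{\kappa\cos\varepsilon}.$$
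Therefore $\underline\sigma\ge(1-o(1))(1-\varepsilon)\zeta\cos\varepsilon$. Since $\varepsilon$ is arbitrary, the lower bound follows.

If $K=2\pi$, the constructed polygon is convex. Bending each facet slightly outwards makes it strictly convex, with an arbitrarily small change in $\underline\sigma$. Solving (7) for $K=2\pi$ and $r=0$ gives $c_*$. ∎

**Discussion 1.** For convex braced polygons, $o(N^{1/3})$ redundant edges do not change the leading term. For $N^{1/3}\ll r\ll N$, the optimum is asymptotic to $\pi r/N$. A value bounded away from zero requires at least a constant multiple of $N$ redundant edges.

**Remark 1.** For $K=2\pi$ and $r=0$, the construction has about $1.96N^{1/3}$ facets when $\varepsilon$ is small. It lies within $O(N^{-2/3})$ of the unit circle. It uses long edges and hubs of large degree, and we do not claim that (11) remains sharp under limits on degree or sensing range.

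### B. Regular and Triangulated Polygons

Although the design just described is nearly circular, equally spaced agents on a circle do much worse.

**Theorem 3.** We have $\sigma^*_{\rm reg}(N)\le2\sin(\pi/N)$, and $N\sigma^*_{\rm reg}(N)\to2\pi$.

*Proof:* With $2N-3$ edges, $\bar R_p\bar R_p^T\succeq\underline\sigma^2I$. Applying $\bar R_p^T$ to the indicator vector of the $N$ sides gives a vector of length $2\sin(\pi/N)$ at each vertex. This proves the upper bound.

For the lower bound, write $n$ and $t$ for the radial and counterclockwise tangential components of $x$. An edge between polar angles $a$ and $\omega$ has entry
$$b=(n_a+n_\omega)\sin\gamma+(t_\omega-t_a)\cos\gamma,\qquad\gamma=(\omega-a)/2\in(0,\pi).\tag{14}$$
We choose diagonals that keep $n$ nearly constant on each of three arcs.

*Construction.* Fix a small $\varepsilon>0$ and three equally spaced angles $a_1,a_2,a_3$. The vertices nearest to them divide the polygon into three half-open arcs. For any other angle $\omega$, put $A_l=\cot((\omega-a_l)/2)$.

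The ratio $(A_1-A_2)/(A_1-A_3)$ is analytic and nonconstant between consecutive $a_l$. We can therefore choose a finite $\varepsilon$-dense set $\Omega$ of angles at which it is irrational. For each $\omega\in\Omega$, choose integers $j_2,j_3$ such that
$$|A_1+j_2(A_1-A_2)+j_3(A_1-A_3)|\le\varepsilon .\tag{15}$$
Form a walk that goes $j_2$ times around $a_1,\omega,a_2,a_3,a_1$, then $j_3$ times around $a_1,\omega,a_3,a_2,a_1$, and finally from $a_1$ to $\omega$. A negative count means that the loop is traversed backwards. These walks do not depend on $N$.

Choose three distinct root vertices within $O(1/N)$ of $a_1$. For each root and each $\omega\in\Omega$, realize the walk as a path of diagonals from that root. At every step, use a new vertex within $O(1/N)$ of the prescribed angle. This gives three disjoint trees of bounded size.

Join each unused vertex of arc $l$ to the end of a path in tree $l$, choosing the end nearest to the antipode of that vertex. The diagonals now form a spanning forest with three components, so there are $N-3$ of them.

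*Estimate.* The tangential components of trivial motions span $1,\cos a,\sin a$. We may thus subtract a trivial motion so that $t=0$ at the ends of the three arcs. Normalize $\|x\|^2=N$, and put $b=\bar R_px$. We may assume $\|b\|\le2\pi/\sqrt N$, since otherwise the required estimate already holds. Below, $C$ denotes absolute constants.

Equation (14) on the sides gives $\sum_i(t_{i+1}-t_i)^2\le C/N$. By Cauchy–Schwarz, $|t_i|\le C$, and $t$ changes by $o(1)$ over any bounded number of sides. Also, every entry of $b$ is $o(1)$.

Consider a path associated with $\omega$. By (14), the radial components at the ends of a step between $a_l$ and $\omega$ sum to $-A_lt_\omega+o(1)$. For a step between two of the $a_l$, they sum to $o(1)$. The two loops therefore add $(A_1-A_2)t_\omega+o(1)$ and $(A_1-A_3)t_\omega+o(1)$ to $n$, respectively.

Let $z_l$ be the radial component at root $l$. By (15), $n$ is within $C\varepsilon+o(1)$ of $-z_l$ at the end of every path in tree $l$. The remaining diagonals have $|\cot\gamma|\le C\varepsilon$. Hence
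$$|n_i-z_l|\le C\varepsilon+o(1)$$
on arc $l$, apart from the boundedly many path vertices. Since $\|x\|^2=N$, the $z_l$ are bounded. Equation (14) then bounds $n$ on the path vertices independently of $N$.

Obtain $\tilde x$ from $x$ by replacing $n_i$ with $z_l$ on arc $l$. On the sides of that arc, put
$$\tilde b_i=2z_l\sin(\pi/N)+(t_{i+1}-t_i)\cos(\pi/N).$$
The preceding bounds give
$$\|x-\tilde x\|\le(C\varepsilon+o(1))\sqrt N,\qquad\|b_{\rm sides}-\tilde b\|\le(C\varepsilon+o(1))/\sqrt N .$$
The increments of $t$ sum to zero on each arc, so the two terms of $\tilde b$ are orthogonal. Each arc has fewer than $N/2$ sides. Lemma 1 with $\kappa=2\pi/N$ now gives $\|\tilde b\|\ge\sin(2\pi/N)\|\tilde x\|$. Thus $N\underline\sigma\ge2\pi-C\varepsilon-o(1)$, and $\varepsilon$ is arbitrary. ∎

The next result shows that crossing diagonals are necessary for the order $N^{-2/3}$.

**Theorem 4.** For every $N\ge4$,
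$$\pi/N\le\sigma^*_{\rm tri}(N)\le2\sqrt6\,\pi/N .$$

*Proof:* Number the vertices counterclockwise. Consider a side $e=(i,i+1)$, and let $l$ be the third vertex of its triangle. Every other edge lies within one of the cyclic intervals $P=\{l,\dots,i\}$ and $Q=\{i+1,\dots,l\}$.

Hold $P$ fixed and rotate $Q$ counterclockwise about $p_l$. By strict convexity, the angle at $p_l$ from a vertex of $P\setminus\{l\}$ to a vertex of $Q\setminus\{l\}$ lies in $(0,\pi)$. This angle increases, so the distance between those vertices has positive derivative. Scale the velocity field so that $e$ lengthens at rate one.

Sum these fields over all sides, and subtract a trivial motion to obtain $x\perp\mathcal T$. Under $x$, no pairwise distance has negative derivative. Each side lengthens at rate one and each diagonal of the triangulation at rate zero, so $\|\bar R_px\|^2=N$.

For $0\le j<N/2$, delete $j$ vertices with the largest speeds $\|x_v\|$. The remaining vertices form a convex polygon that retains at least $N-2j$ original sides. Its perimeter therefore grows at rate at least $N-2j$.

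This rate also equals $\sum_vx_v^T(u_v^--u_v^+)$, where $u_v^-$ and $u_v^+$ are the incoming and outgoing unit side directions of the smaller polygon. Since $\sum_v\|u_v^--u_v^+\|\le2\pi$, the $(j+1)$th largest speed is at least $(N-2j)/(2\pi)$. Consequently,
$$\|x\|^2\ge\sum_{0\le j<N/2}\frac{(N-2j)^2}{4\pi^2}\ge\frac{N^3}{24\pi^2},$$
which proves the upper bound.

For the lower bound, join $N-1$ points of a segment by a path, and join all of them to one further point. Move that point to infinity perpendicularly to the segment. Then $\bar R_p\bar R_p^T$ tends to the direct sum of $I+\mathbf 1\mathbf 1^T$ and the tridiagonal matrix $(-1,2,-1)$ of order $N-2$. Thus
$$\underline\sigma\to2\sin\frac\pi{2N-2}>\frac\pi N .$$
A slight outward bending of the segment makes the polygon strictly convex. ∎

### C. Limits on Control Performance

**Corollary 1.** Let the target $p^*$ be minimally rigid, with minimum singular value $\underline\sigma$.

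(i) Suppose that, for some constant $C$, (6) gives $\|\beta(t)\|\le Ce^{-\lambda t}\|\beta(0)\|$ from all initial configurations near $p^*$. Then $k_v\ge\lambda/\underline\sigma^2$.

(ii) Suppose $\underline\sigma\le1/2$. With a common measurement delay $\tau>0$, the linearized outer loop
$$\dot\beta(t)=-k_v\bar R_{p^*}\bar R_{p^*}^T\beta(t-\tau)$$
has exponential decay rate at most $\pi\underline\sigma^2/(2\tau)$ for every $k_v>0$.

(iii) There are initial configurations arbitrarily near $p^*$, with $\beta(0)\neq0$, from which any controller must move $p$ by at least $\|\beta(0)\|/(3\underline\sigma)$ in order to halve $\|\beta\|$.

For convex braced polygons, these bounds are respectively $\Omega(\lambda N^{4/3})$, $O(N^{-4/3}/\tau)$ and $\Omega(N^{2/3}\|\beta(0)\|)$.

*Proof:* Let $x$ and $y$ be unit right and left singular vectors for $\underline\sigma$, and take $p(0)=p^*+\delta x$.

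(i) After the common translation is removed, the position dynamics are smooth near $p^*$, with Jacobian $-k_v\bar R_{p^*}^T\bar R_{p^*}$ there. For each fixed $t$, the ratio $\|\beta(t)\|/\|\beta(0)\|$ tends to $e^{-k_v\underline\sigma^2t}$ as $\delta\to0$. Now let $t\to\infty$.

(ii) For $a>0$, the equation $\dot z(t)=-az(t-\tau)$ is exponentially stable exactly when $a\tau<\pi/2$ [14]. The matrix $\bar R_{p^*}\bar R_{p^*}^T$ has an eigenvalue at least two, so stability requires $k_v<\pi/(4\tau)$. Then $a=k_v\underline\sigma^2$ satisfies $e^{2a\tau}<e^{\pi/8}<2$. Hence $\lambda=ae^{\lambda\tau}$ has a root in $(0,2a)$, which gives a mode $e^{-\lambda t}y$.

(iii) We have $\|\beta(0)\|=\underline\sigma\delta+O(\delta^2)$. At any configuration $q$ with $\|q-p(0)\|\le0.4\delta$,
$$y^T\beta=\underline\sigma\,x^T(q-p^*)+O(\delta^2)\ge0.6\,\underline\sigma\delta-O(\delta^2).$$
For small $\delta>0$, this exceeds $\|\beta(0)\|/2$, while $0.4\delta\ge\|\beta(0)\|/(3\underline\sigma)$.

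The last assertion follows from (11). ∎

**Remark 2.** The gain condition in [2, Theorem 3] is linear in $\underline\sigma$. Part (i) shows that a condition guaranteeing a prescribed rate in (6) must use $\underline\sigma^2$. For minimally rigid convex braced polygons, the resulting gains differ by a factor of order at least $N^{2/3}$.

## V. Numerical Comparison

Table I compares the upper bounds for minimally rigid braced polygons. Its entries are evaluated from the formulas above and rounded up.

**Table I.** Upper bounds on $\underline\sigma$.

| $N$ | [2] | [6] | Convex, (11) | Triangulated convex | Regular |
|---|---|---|---|---|---|
| $20$ | 1.415 | 1 | 0.914 | 0.770 | 0.313 |
| $10^2$ | 1.415 | 1 | 0.234 | 0.154 | 0.0629 |
| $10^3$ | 1.415 | 1 | 0.0416 | 0.0154 | 0.00629 |
| $10^4$ | 1.415 | 1 | 0.00837 | 0.00154 | 0.000629 |

**Example 2.** Suppose that $1000$ agents must attain the local rate $\lambda=1$ in (6). The bound of [6] implies only $k_v\ge1$. By Corollary 1, every minimally rigid convex braced polygon needs $k_v>570$. Every minimal bracing of the regular polygon needs $k_v>25\,000$.

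## VI. Conclusion

Without a restriction on curvature, the bound $\sqrt2$ for minimally rigid braced polygons can be improved only by a constant factor. Under convexity, the optimum is asymptotic to $c_*N^{-2/3}$. Equation (7) gives the asymptotically exact trade-off between curvature and redundant edges whenever both are $o(N)$. For minimally braced regular polygons and triangulated strictly convex polygons, the optimum has order $1/N$. The best constant for triangulations and the optimum under limits on degree or sensing range are not determined here.
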